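# An asymptotically sharp lower bound for gradient span methods on the torsion application, attained by the accelerated Perry conjugate gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrei [J. Comput. Appl. Math. 325 (2017) 149-164] tested his accelerated adaptive Perry algorithm ACGSSV on five MINPACK-2 applications. We determine how far his iteration count on the first of them, unconstrained elastic–plastic torsion on an $m\times m$ grid, can be improved asymptotically. We consider unpreconditioned methods in exact arithmetic that move in the span of the computed gradients, starting from zero or from the standard point. The relative accuracy $\varepsilon$, in the energy norm, tends to zero together with the mesh size, subject to $\log(1/\varepsilon)\le m^{1/4}$. Throughout this range we prove an explicit asymptotic formula for the least number of iterations, which ACGSSV attains. For $\varepsilon=m^{-\beta}$ this number is asymptotic to $C(\beta)\,m(\log m)^{1/2}(\log\log m)^{-1/4}$, where $C(\beta)^2$ is piecewise linear with a corner at every positive even integer. At higher accuracy there is a transition with a continuously varying exponent, after which the number is asymptotic to $m\sqrt{\log(1/\varepsilon)/(2\pi)}$. The transition is caused by the splitting of eigenvalue clusters located at the sums of two squares.

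**Key words:** Unconstrained optimization; conjugate gradient algorithms; lower complexity bounds; MINPACK-2; eigenvalue clusters; logarithmic potentials

**MSC:** 65K05; 65F10; 90C06; 31A15

## 1. Introduction

For the problem of minimizing a smooth function $f$ of many variables, write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The algorithm ACGSSV of Andrei [1] uses $d_0=-g_0$ and the symmetrical scaled Perry direction

$$d_{k+1}=-g_{k+1}+\frac{y_k^Tg_{k+1}-\eta_ks_k^Tg_{k+1}}{y_k^Ts_k}\,s_k+\frac{s_k^Tg_{k+1}}{y_k^Ts_k}\,y_k, \tag{1.1}$$

with an adaptive parameter $\eta_k$. A Wolfe stepsize $\alpha_k$ is corrected by the acceleration scheme

$$x_{k+1}=x_k+\xi_k\alpha_kd_k,\qquad \xi_k=\frac{g_k^Td_k}{(g_k-g_z)^Td_k},\qquad g_z=\nabla f(x_k+\alpha_kd_k). \tag{1.2}$$

The algorithm is restarted when $|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2$.

The largest experiments in [1] are five applications from MINPACK-2 [2], discretized on an $m\times m$ grid with $m=1000$. On the first one, elastic–plastic torsion, ACGSSV takes 1113 iterations and CG-DESCENT [3] takes 1145. We ask how many iterations this application requires, as a function of the grid and the accuracy, however the gradients are combined into search directions.

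The application is a quadratic whose Hessian is the five-point Laplacian. The Chebyshev estimate shows that about $m\log(1/\varepsilon)/\pi$ iterations suffice for relative accuracy $\varepsilon$. The lower bounds of Nemirovsky [4] and of Dereziński, Epperly and Meyer [5] concern the worst matrix in a class, and do not apply to a given matrix. The locality of the stencil, studied by Rüde [6], gives a lower bound of order $m$. Exact counts are known for some one-dimensional problems [7], and the present two-dimensional problem is examined numerically in [8].

The closest theory is that of Beckermann and Kuijlaars [9], based on the constrained equilibrium problem of Rakhmanov [10]. It bounds the error when the number of iterations is proportional to $m^2$. Beckermann and Helart [11] obtained non-asymptotic upper bounds of this type. They remark that the two-dimensional Laplacian should behave like a matrix with equidistant small eigenvalues, which suggests the order $m\sqrt{\log(1/\varepsilon)}$. To our knowledge, no asymptotic formula has been published for accuracies such as $\varepsilon=m^{-\beta}$.

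In this paper we obtain such a formula. Put $\Lambda=\log(1/\varepsilon)$, and let $r(n)$ be the number of representations $n=j^2+l^2$ with odd integers $1\le j\le l$. Suppose that $\Lambda\to\infty$ with $\Lambda\le m^{1/4}$, and that the starting point is zero or the standard one. Then, in exact arithmetic and without preconditioning, the least number of iterations is

$$N\sim\frac{4m}{\pi}\left[\sum_{n\le\Lambda}\ \sum_{i=0}^{r(n)-1}\left(1-\frac{2i\log m}{\Lambda}\right)_+\right]^{1/2}. \tag{1.3}$$

In particular, $m\sqrt{\log(1/\varepsilon)}$ is not the true order at any polynomial accuracy.

It is known that a tight cluster of eigenvalues acts as a single eigenvalue only up to a certain accuracy [12]. In our problem the clusters split at different rates in different parts of the spectrum. We describe this by a logarithmic potential whose density depends on the value of the potential itself. An integral identity then gives the constant in (1.3) without computing the potential.

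Section 2 reduces the question to a polynomial extremal problem. Section 3 describes the clusters and constructs the potential. The lower and upper bounds are proved in Section 4. Section 5 evaluates (1.3) in three ranges of accuracy and draws the consequences for [1].

## 2. The torsion application

Let $h=1/(m+1)$. In the unconstrained form, with the parameter $c=5$ used in [1], the objective is

$$f(x)=\tfrac12x^TAx-5h^2\,\mathbf 1^Tx,\qquad x\in R^{m^2}. \tag{2.1}$$

Here $A$ has diagonal entries $4$, and entries $-1$ for neighboring grid points. We start from $x_0=0$ or from the *standard point*, whose entries are the distances of the grid points from the boundary of the unit square. A point $x$ is *$\varepsilon$-accurate* if

$$f(x)-\min f\le\varepsilon^2\,(f(x_0)-\min f).$$

Let $\mathcal K_k=\operatorname{span}\{g_0,Ag_0,\dots,A^{k-1}g_0\}$. We study three numbers:

- $N$ is the least $k$ for which $x_0+\mathcal K_k$ contains an $\varepsilon$-accurate point.
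- $N^g$ is the least $k$ for which $x_0+\mathcal K_k$ contains a point with $\|\nabla f\|_\infty\le\varepsilon h^2$.
- $N^{\max}$ is the maximum of $N$ when $x_0$ is allowed to be arbitrary.

In a *gradient span method*, every evaluation point and the returned point belong to $x_0$ plus the span of the previously evaluated gradients. The following facts are classical.

**Proposition 2.1.** *In exact arithmetic, a gradient span method needs at least $N$ gradient evaluations to return an $\varepsilon$-accurate point. A method with $d_k\in\operatorname{span}\{g_0,\dots,g_k\}$ needs at least $N$ iterations, whatever its stepsizes. ACGSSV needs exactly $N$ iterations, for every choice of $\eta_k$.*

**Proof.** If $x\in x_0+\mathcal K_k$, then $\nabla f(x)\in\mathcal K_{k+1}$. This gives the first two statements by induction.

On a quadratic, (1.2) is an exact line search. Hence $s_k^Tg_{k+1}=0$, and (1.1) is the direction of Hestenes and Stiefel [13]. The gradients are then orthogonal, no restart occurs, and $x_k$ minimizes $f$ on $x_0+\mathcal K_k$. ■

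The matrix $A$ has orthonormal eigenvectors $v_{jl}(a,b)=2h\sin(\pi jah)\sin(\pi lbh)$ for $1\le j,l\le m$. Its eigenvalues are $(\pi h)^2z_{jl}$, where

$$z_{jl}=a_j+a_l,\qquad a_j=\frac4{\pi^2h^2}\sin^2\frac{\pi jh}2.$$

We have $4j^2/\pi^2\le a_j\le j^2$ and $3/2<z_{jl}<Z$, where $Z=8/(\pi h)^2$.

We treat two cases together. In the *odd case*, $\Sigma$ is the set of the $z_{jl}$ with $j,l$ odd, and $r(n)$ is as in Section 1. In the *full case*, the parity condition is dropped in both definitions. For real $\gamma$, let $N_\gamma$ be the least degree of a real polynomial $p$ such that

$$p(0)=1,\qquad |p(z)|\le\varepsilon z^\gamma\quad\text{for all }z\in\Sigma. \tag{2.2}$$

Below, $c$ and $C$ denote positive constants that may change from line to line.

**Proposition 2.2.** *There is an absolute constant $\gamma>0$ such that, for large $m$,*

$$N_\gamma\le N\le N_0,\qquad N_\gamma\le N^g\le N_{-\gamma}$$

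*in the odd case, and $N_\gamma\le N^{\max}\le N_0$ in the full case.*

**Proof.** Let $\hat g_{jl}=v_{jl}^Tg_0$. At the standard point, $Ax_0$ is $2h$ times the sum of the indicator vectors of the two diagonals of the grid. Thus, for both starting points, $\hat g_{jl}=0$ unless $j,l$ are odd. For odd $j,l$,

$$\hat g_{jl}=4h\delta_{jl}-10h^3\cot\frac{\pi jh}2\cot\frac{\pi lh}2,$$

where the first term is omitted if $x_0=0$.

We have $c/(hj^2)\le\cot(\pi jh/2)\le2/(\pi jh)$. At the standard point, $\hat g_{jj}\ge3h$ for odd $j\ge3$, and $\hat g_{11}/h\to4-40/\pi^2\ne0$. Therefore

$$chz_{jl}^{-2}\le|\hat g_{jl}|\le5h\qquad(j,l\text{ odd}). \tag{2.3}$$

The points $x\in x_0+\mathcal K_k$ correspond to the polynomials of degree at most $k$ with $p(0)=1$, through

$$\nabla f(x)=\sum p(z_{jl})\hat g_{jl}v_{jl},\qquad f(x)-\min f=\sum\frac{p(z_{jl})^2\hat g_{jl}^2}{2\pi^2h^2z_{jl}}.$$

This gives $N\le N_0$. The formula for $\hat g_{jl}$ also gives $f(x_0)-\min f\le C$. So, by (2.3), $\varepsilon$-accuracy implies $|p(z)|\le C\varepsilon z^{5/2}$ on $\Sigma$.

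Similarly, $\|\nabla f(x)\|_\infty\le\varepsilon h^2$ implies $\|\nabla f(x)\|\le\varepsilon h$, and hence $|p(z)|\le C\varepsilon z^2$ on $\Sigma$. Since $z>3/2$, the constants can be absorbed in $z^\gamma$. Conversely, if $|p(z)|\le\varepsilon z^{-\gamma}$ on $\Sigma$, then

$$\|\nabla f(x)\|_\infty\le10\varepsilon h^2\sum z_{jl}^{-\gamma}\le\varepsilon h^2$$

for a large absolute $\gamma$.

In the full case the bound by $N_0$ holds for every $x_0$. For the lower bound, choose $x_0$ with $\hat g_{jl}=h/z_{jl}$ for all $j,l$, and repeat the argument. ■

## 3. Eigenvalue clusters and a comparison potential

From now on we consider any sequence of pairs $(m,\varepsilon)$ satisfying the following *assumptions*:

(i) $\Lambda=\log(1/\varepsilon)\to\infty$.

(ii) $\Lambda\le m^{1/4}$.

All statements refer to sufficiently late members of the sequence. Put $L=\log\Lambda$ and $W=2\log m$.

**Sums of two squares.** We use two results from number theory.

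First, the number of sums of two squares up to $x$ is asymptotic to $Kx/\sqrt{\log x}$, where $K=0.764\ldots$ is the Landau–Ramanujan constant [14]. For fixed $7/12<\vartheta<1$, their number in $[x-x^\vartheta,x+x^\vartheta]$ is asymptotic to $2Kx^\vartheta/\sqrt{\log x}$; see Hooley [15] and the statement in [16, Section 1.2].

The second result is the Selberg–Delange theorem [17, Chapter 13]. Let $F$ be multiplicative and bounded in modulus by the fourfold divisor function. Suppose that, for every $j$,

$$\sum_{\ell\le x,\ \ell\text{ prime}}F(\ell)\log\ell=\kappa x+O_j(x/\log^jx).$$

Then, for every $J\ge1$,

$$\sum_{n\le x}F(n)=x\sum_{i=0}^{J-1}c_i(\log x)^{\kappa-1-i}+O\big(x(\log x)^{\operatorname{Re}\kappa-1-J}\big). \tag{3.1}$$

The $c_i$ and the implied constant are bounded in terms of $J$ and the constants in the hypothesis. Moreover, $c_0>0$ if $F\ge0$ and $\kappa>0$.

Let $4b(n)$ be the number of integer solutions of $j^2+l^2=n$. The function $b$ is multiplicative, is at most the divisor function, and satisfies $b(2n)=b(n)$. It equals $2$ at primes congruent to $1$ modulo $4$, and $0$ at primes congruent to $3$. Use the convention $0^s=0$. By the prime number theorem modulo $4$, (3.1) holds for $F=b^s$ with $\kappa=2^{s-1}$, uniformly in $-1\le\operatorname{Re}s\le2$.

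Unless $n$ is a square or twice a square, $r(n)=b(n)/2$ in the full case. In the odd case the same holds for $n\equiv2\pmod4$, and $r(n)=0$ otherwise. The exceptional $n\le x$ contribute $O(x^{2/3})$ to the sums of powers. Also, the sum of $b(n)^s$ over $n\le x$ with $n\equiv2\pmod4$ is the unrestricted sum up to $x/2$ minus that up to $x/4$.

Consequently, *an expansion of the form (3.1) holds for $F=r^s$, with $\kappa=2^{s-1}$, uniformly in $-1\le\operatorname{Re}s\le2$.* Its leading coefficient $c_0(s)$ is positive for real $s$, and is four times as large in the full case as in the odd case. In the odd case, $c_0(0)=K/4$ by Landau's theorem, and $c_0(1)=\pi/32$ by counting lattice points.

For integers $q\ge1$, define

$$\mu(q)=\frac1\Lambda\sum_{n\le\Lambda}\min\{r(n),q\}.$$

**Proposition 3.1.** *Uniformly for $q\ge1$ and intervals $I\subset[0,\Lambda L^5]$,*

$$\sum_{n\in I}\min\{r(n),q\}=\mu(q)|I|+O\big((|I|+\Lambda)L^{-9/10}\big). \tag{3.2}$$

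*The ratio of $\mu(q)$ in the full case to $\mu(q)$ in the odd case tends to $4$, uniformly in $q$.*

**Proof.** Let $0\le\operatorname{Re}s\le1$, so that $|\kappa|\le1$, and apply (3.1) with $J=6$. On $[\Lambda/L,\Lambda L^5]$ the error is $O(\Lambda/L)$, and the derivative of the main term is $c_0(s)L^{\kappa-1}+O(L^{-1}\log L)$. The terms with $n\le\Lambda/L$ contribute $O(\Lambda/L)$. Hence

$$\sum_{n\in I}r(n)^s=c_0(s)L^{\kappa-1}|I|+O\big((|I|+\Lambda)L^{-1}\log L\big).$$

Since $r(n)\le\sqrt n$, we may assume $q\le\Lambda$. Insert the last formula into the Mellin identity

$$\min\{r,q\}=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1-1/L}\frac{r^sq^{1-s}}{s(1-s)}\,ds.$$

On this line $|q^{1-s}|\le e$, and $\int|s(1-s)|^{-1}|ds|=O(\log L)$. We obtain (3.2) with a number $\tilde\mu(q)$, independent of $I$, in place of $\mu(q)$. Taking $I=[0,\Lambda]$ shows that $\tilde\mu(q)=\mu(q)+O(L^{-9/10})$.

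The last statement follows because $\tilde\mu(q)$ is linear in $c_0(\cdot)$ and $\mu(q)\ge\mu(1)\ge cL^{-1/2}$. ■

**Clusters.** The *cluster $n$* consists of the points $z_{jl}\in\Sigma$ with $j^2+l^2=n$. We call points *separated* if their mutual distances are at least $1/2$.

**Proposition 3.2.**

*(a) For $n\le m/2$, the cluster $n$ consists of $r(n)$ points of $[n-h^2n^2,n]\subset[n-1/4,n]$, at mutual distances at least $h^2$. Every point of $\Sigma\cap[0,m/5]$ belongs to such a cluster.*

*(b) If $y\le m/5$ is large, every interval $I\subset[y/2,y]$ with $|I|\ge y^{5/8}$ contains at least $c|I|/\sqrt{\log y}$ separated points of $\Sigma$.*

*(c) If $1\le y\le Z$, every interval $I\subset[0,y]$ contains at least $c|I|y^{-1/4}-1$ separated points of $\Sigma$.*

**Proof.** (a) We have $a_j=S(j^2)$, where $S(y)=2(1-\cos(\pi h\sqrt y))/(\pi h)^2$. Taylor's formula gives $0\le y-S(y)\le h^2y^2$, and $S''\le-h^2$ on $[0,m]$. The first inequality locates the cluster.

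For $j\le l$, write $z_{jl}=S(n/2+t)+S(n/2-t)$ with $t=l^2-n/2\ge0$. The derivative of this expression in $t$ is at most $-2h^2t$. Distinct values of $t$ differ by at least $1$, so the corresponding points differ by at least $h^2$. The last assertion follows from $j^2+l^2\le\pi^2z_{jl}/4$.

(b) The number of $n\in I$ that are sums of two odd squares equals the number of sums of two squares in $I/2$ minus their number in $I/4$. Subdivide these intervals and apply the short interval theorem with $\vartheta=3/5$. The difference is asymptotic to $K|I|/(4\sqrt{\log y})$. Now take one point from each cluster contained in $I$.

(c) We adapt the argument of Bambah and Chowla [18]. For indices of one parity, $a_{j+2}-a_j\le4j+4\le C\sqrt{a_j}$. The first of these $a_j$ is at most $4$, and the last is at least $Z/2-4$.

Given $4\le x\le Z/2$, choose the largest $a_j\le x$, and then the $a_l$ nearest to $x-a_j$. The two remainders are $O(x^{1/2})$ and $O(x^{1/4})$. The case $x<4$ is trivial. For $x>Z/2$, apply the same argument to $Z-x$, using $a_{m+1-j}=Z/2-a_j$.

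Thus every $x\in[0,y]$ is within $Cy^{1/4}$ of $\Sigma$. Cut $I$ into pieces whose length is a large multiple of $y^{1/4}$, and choose a point of $\Sigma$ near the middle of each. ■

**Scales.** The small clusters have width about $e^{-W}$. Reducing a polynomial by a factor $e^{u\Lambda}$ on such a cluster will therefore require about $q(u)$ zeros, or $r(n)$ zeros if that is fewer, where

$$q(u)=1+\lfloor u\Lambda/W\rfloor.$$

Define

$$\rho=\int_0^1\mu(q(u))\,du,\qquad k_*=\sqrt{2Z\rho\Lambda},\qquad R=\frac\Lambda\rho,\qquad \omega=RL^{-1/4},\qquad Y=RL^4.$$

Observe that $\min\{r,q(u)\}$ counts the integers $0\le i<r$ with $iW\le u\Lambda$. Hence $\rho\Lambda$ is the double sum in (1.3), and $k_*$ is asymptotic to the right-hand side of (1.3). Also,

$$cL^{-1/2}\le\rho\le1,\qquad \rho\omega=\Lambda L^{-1/4},\qquad 2Y\le\Lambda L^5\le R^3\le m/5,\qquad m=o(k_*).$$

Put $\psi(u)=\mu(q(u))/\rho$ on $[0,2]$. Extend $\psi$ by $0$ to the left and by $\psi(2)$ to the right. This function is nondecreasing and $\int_0^1\psi=1$, so $\psi(1/2)\le2$ and $\psi(1)\ge1$. Since $q(2u)\le2q(u)$ and $\mu(2q)\le2\mu(q)$, we have $\psi(2u)\le2\psi(u)$. It follows that

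$$u/2\le\psi(u)\le8\qquad(0\le u\le2). \tag{3.3}$$

For $0\le u\le2$ and intervals $I\subset[0,2Y]$ of length at most $2\omega$, (3.2) gives

$$\sum_{n\in I}\min\{r(n),q(u)\}=\rho\psi(u)|I|+O(\rho\omega L^{-1/4}). \tag{3.4}$$

**The potential.** Fix $0<\delta\le1/100$. Constants may now depend on $\delta$ and $\gamma$. For either choice of sign, put

$$k=\lfloor(1\pm20\delta)k_*\rfloor,\qquad \varphi(u)=\frac{1\pm\delta}\delta\int_{u-\delta}^u\psi(v)\,dv.$$

The function $\varphi$ is nondecreasing, is at most $9$, and has Lipschitz constant at most $9/\delta$. It is positive exactly on $(0,\infty)$, and

$$(1\pm\delta)\psi(u-\delta)\le\varphi(u)\le(1\pm\delta)\psi(u). \tag{3.5}$$

The identity (3.9) in the next proof is an analogue of the Hamiltonian identity for boundary reactions of Cabré and Solà-Morales [19].

**Proposition 3.3.** *For either sign there are a density $w\ge0$ on $[0,Z]$, of total mass $k$, and a constant $e_0$ such that*

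$$V(z)=e_0+\int_0^Z\log|z-y|\,w(y)\,dy$$

*satisfies $w=\rho\varphi(V/\Lambda)$ on $[0,Z]$. Moreover:*

*(a) $V\ge0$ in the complex plane, and $V\le V(0)\le2\Lambda$ on $[0,Z]$.*

*(b) $V(0)\ge(1+3\delta)\Lambda$ for the sign $+$, and $V(0)\le(1-2\delta)\Lambda$ for the sign $-$.*

*(c) Uniformly for $x\in[0,Z]$ and complex $z$,*

$$V(z)\le2\Lambda+C\Lambda\sqrt{|z-x|/R}, \tag{3.6}$$

$$V(z)\le2\Lambda+C\Lambda|z-x|/\sqrt{Rx}\quad\text{if }0<x\le Z/2,\ |z-x|\le x/2, \tag{3.7}$$

$$V(z)=V(x)+o(\Lambda)\quad\text{if }|z-x|\le2\omega. \tag{3.8}$$

**Proof.** Consider the closed convex subset of $L^1(0,Z)$ consisting of the densities of mass $k$ with $0\le w\le9\rho$. Their potentials $U_w(x)=\int\log|x-y|\,w(y)\,dy$ are uniformly bounded and equicontinuous on $[0,Z]$. They depend continuously on $w$ in the uniform norm.

Since $0<k<\rho Z\sup\varphi$, there is a constant $e_0$ for which $\rho\varphi((U_w+e_0)/\Lambda)$ has mass $k$. All such constants lie in a bounded set. By monotonicity, the resulting density does not depend on which constant is chosen. This defines a continuous map of the convex set into itself, with relatively compact image. Schauder's theorem gives a fixed point.

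The function $V$ is continuous and is nonnegative on the support of $w$. It is harmonic elsewhere and tends to $+\infty$ at infinity. Hence $V\ge0$ everywhere.

Let $\Phi(u)=\int_0^u\varphi$ and $u_0=V(0)/\Lambda$. On $[0,Z]$, the function $V$ is absolutely continuous and

$$V'(y)=\mathrm{p.v.}\int_0^Z\frac{w(t)}{y-t}\,dt,$$

where the truncated integrals converge in $L^2$. The derivative of $\rho\Lambda\Phi(V/\Lambda)$ is $V'w$. Integrate it over $[0,x]$. The part with $t<x$ cancels by antisymmetry, leaving

$$\rho\Lambda\big[\Phi(u_0)-\Phi(V(x)/\Lambda)\big]=\int_0^x\!\!\int_x^Z\frac{w(y)w(t)}{t-y}\,dt\,dy. \tag{3.9}$$

The right-hand side is nonnegative, so $V(x)\le V(0)$. Its integral over $0\le x\le Z$ is $k^2/2$. Also,

$$0\le\rho\Lambda\int_0^Z\Phi(V/\Lambda)\le\int_0^ZVw\le k\Lambda u_0.$$

Integrating (3.9) and dividing by $\rho\Lambda Z=k_*^2/2$, we get

$$\Phi(u_0)=(1\pm20\delta)^2+o(1+u_0). \tag{3.10}$$

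By (3.5), $\Phi(2)\ge(1-\delta)(2-\delta)$. Convexity then gives $\Phi(u)\ge0.98u$ for $u\ge2$, so (3.10) forces $u_0\le2$. This proves (a).

By (3.3), (3.5) and $\int_0^1\psi=1$, we have, for the signs $+$ and $-$ respectively,

$$\Phi(1+3\delta)\le(1+\delta)(1+24\delta)<(1+20\delta)^2,$$

$$\Phi(1-2\delta)\ge(1-\delta)(1-24\delta)>(1-20\delta)^2.$$

Together with (3.10), these give (b).

Let $G$ be the Green function of the complement of $[0,Z]$, with pole at infinity. The maximum principle gives $V\le2\Lambda+kG$. We have $G=0$ on $[0,Z]$, $|\nabla G(z)|=|z(Z-z)|^{-1/2}$ off this interval, and $k\le C\Lambda\sqrt{Z/R}$. These facts yield (3.6) and (3.7).

Finally, let

$$V_1(z)=\int_{|y-x|\le R}\log(|z-y|/R)\,w(y)\,dy.$$

Since $w\le9\Lambda/R$, we have $V_1=O(\Lambda)$ on the disc $|z-x|<R$. For the same reason, $|V_1(z)-V_1(x)|\le C\Lambda\tau\log(1/\tau)$ when $\tau=|z-x|/R\le1/2$. The difference $V-V_1$ is harmonic and $O(\Lambda)$ on this disc, so its gradient is $O(\Lambda/R)$ on the concentric disc of radius $R/2$. As $\omega=o(R)$, (3.8) follows. ■

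**A damping polynomial.** Put $M=\lceil\sqrt{Z/(RL^2)}\rceil$ and $D=\lceil\Lambda L^{1/2}\rceil$. With $z=Z\sin^2\vartheta$, define

$$H(z)=\left(\frac{\sin M\vartheta}{M\sin\vartheta}\right)^{2D}\left(1-\frac zZ\right)^m.$$

This is a polynomial in $z$ of degree $D(M-1)+m=o(k_*)$, and $H(0)=1$. On $[0,Z]$ its first factor is at most $\min\{1,RL^2/z\}^D$. Therefore, on $[0,Z]$,

$$0\le H\le1,\qquad H(z)\le(z/R)^{-D/3}\ \text{ if }z\ge Y/2,\qquad H(z)\le e^{-m/4}\ \text{ if }z\ge Z/4. \tag{3.11}$$

## 4. Complexity analysis

For the lower bound we examine a polynomial at the point where it is largest relative to $e^V$. Near that point there are more eigenvalues than Jensen's formula permits.

**Theorem 4.1.** *Suppose that (i) and (ii) hold. In both cases, for every fixed real $\gamma$, we have $N_\gamma\ge(1-o(1))k_*$.*

**Proof.** We may assume $\gamma\ge0$. Suppose that $p$ satisfies (2.2) and has degree at most $(1-21\delta)k_*$. Take $k,w,V$ from Proposition 3.3 with the sign $-$. Then $P=pH$ has degree at most $k$.

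Let $B$ be the maximum of $|P|e^{-V}$ on $[0,Z]$, attained at $x$. Since $P(0)=1$,

$$B\ge e^{-V(0)}\ge\varepsilon e^{2\delta\Lambda}. \tag{4.1}$$

The function $\log|P|-V$ is subharmonic off $[0,Z]$ and bounded above at infinity. Hence $|P|\le Be^V$ in the whole plane.

Choose a radius $t\ge1$ and distinct nodes $\zeta_1,\dots,\zeta_\nu\in\Sigma$ in the disc $|z-x|\le t$. Let $\Pi$ be the Lagrange interpolant of $P$ at these nodes. Suppose that

$$|\Pi|\le\tfrac12Be^V\quad\text{on the disc}. \tag{4.2}$$

Then $P-\Pi$ vanishes at the nodes. Its modulus is at most $\frac32Be^V$ on the disc and at least $\frac12Be^{V(x)}$ at the center. Let $\bar V$ be the mean of $V$ on the boundary circle. Jensen's formula gives

$$\sum_{i=1}^\nu\log\frac t{|\zeta_i-x|}\le\log3+\bar V-V(x)=\log3+\int_0^Z\log^+\!\frac t{|y-x|}\,w(y)\,dy. \tag{4.3}$$

We shall choose nodes that satisfy (4.2) and violate (4.3). On the disc, Lagrange's formula gives

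$$|\Pi|\le\nu\max_i\frac{|P(\zeta_i)|\,(2t)^{\nu-1}}{\prod_{j\ne i}|\zeta_i-\zeta_j|}. \tag{4.4}$$

For separated nodes, the $j$-th nearest node to $\zeta_i$ is at distance at least $j/4$. In that case,

$$|\Pi|\le(Ct/\nu)^\nu\max_i|P(\zeta_i)|. \tag{4.5}$$

*Case 1: $x\le Y$.* Put $t=\omega$, $u=V(x)/\Lambda\in[0,1]$ and $q=q(u+\delta)$. Take $\min\{r(n),q\}$ nodes from every cluster with $|n-x|\le\omega-1$. By (3.3) and (3.4), $c\rho\omega\le\nu\le C\rho\omega$.

Fix a node. At most $q-1$ other nodes lie in its cluster, at distances at least $h^2$. All the remaining nodes are at distances at least $1/2$. Counting lattice points in an annulus gives

$$\sum_{n\in I}r(n)\le C(|I|+\sqrt Y)\qquad\text{for }I\subset[0,2Y].$$

Thus the $j$-th nearest node is at distance at least $cj$ once $j\ge C\sqrt Y$. The denominator in (4.4) is consequently at least

$$h^{2(q-1)}\,c^\nu\,(\nu-1)!\;Y^{-C\sqrt Y}.$$

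We have $(q-1)W\le(u+\delta)\Lambda$ and $|P(\zeta_i)|\le\varepsilon(2Y)^\gamma$. Moreover, $\sqrt Y\log Y=o(\Lambda)$ and

$$\nu\log(C\omega/\nu)\le C\rho\omega\log(C/\rho)=O(\Lambda L^{-1/4}\log L)=o(\Lambda).$$

Therefore $|\Pi|\le\varepsilon\exp((u+\delta+o(1))\Lambda)$ on the disc. By (3.8) and (4.1), condition (4.2) holds.

Put $E=\int_0^\infty\log^+(\omega/|y-x|)\,dy$, so that $\omega\le E\le2\omega$. Let $\nu(y)$ count the nodes within distance $y$ of $x$. The left-hand side of (4.3) equals $\int_0^\omega\nu(y)\,dy/y$. Restricting this integral to $y\ge\omega/L$ and applying (3.4), we find that it is at least

$$(\psi(u+\delta)-o(1))\,\rho E.$$

By (3.5), (3.8) and the Lipschitz continuity of $\varphi$, the right-hand side of (4.3) is at most

$$\log3+\big((1-\delta)\psi(u+\delta)+o(1)\big)\rho E.$$

This is a contradiction, since $\psi(u+\delta)\ge\delta/2$ and $\rho E\to\infty$.

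*Case 2: $Y<x\le Z/2$.* Put $X=x/R>L^4$ and $t=\sqrt{Rx}$. By (3.7), $V\le C_1\Lambda$ on the disc, for a constant $C_1\ge1$. Take $\nu=\lceil C_1\Lambda\rceil+2$ separated nodes in $[x-t/3,x]$.

Such nodes exist. If $x\le R^3$, then $t\ge x^{2/3}$, and Proposition 3.2(b) supplies at least $c\Lambda L^{3/2}$ points. If $x>R^3$, Proposition 3.2(c) supplies at least $cR^{5/4}$ points.

Since $t/\nu\le\sqrt X/\rho\le CX$, (3.11) and (4.5) give

$$|\Pi|\le\varepsilon\,X^{C\Lambda}(RX)^\gamma(X/2)^{-D/3}\le\varepsilon,$$

because $D/\Lambda\to\infty$. Thus (4.2) holds. But (4.3) now gives $\nu\log3\le\log3+C_1\Lambda$, a contradiction.

*Case 3: $x>Z/2$.* Put $t=m^{4/3}$. By Proposition 3.2(c), the interval $[x-t/3,x]$ contains at least $cm^{5/6}$ separated points of $\Sigma$. Take $\nu=\lceil m^{4/5}\rceil$ of them. Then

$$|\Pi|\le\varepsilon\,(Ct)^\nu Z^\gamma e^{-m/4}\le\varepsilon,$$

so (4.2) holds. By (3.6) and (ii), $V\le2\Lambda+C\sqrt{\Lambda t}\le Cm^{19/24}$ on the disc. Since $19/24<4/5$, this contradicts (4.3).

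Hence $N_\gamma>(1-21\delta)k_*$. As $\delta$ is arbitrary, the theorem follows. ■

For the upper bound we discretize $w$ into unit masses, as is usual in weighted polynomial approximation [20]. We then move some of the zeros into the clusters.

**Theorem 4.2.** *Suppose that (i) and (ii) hold. In both cases, for every fixed real $\gamma$, we have $N_\gamma\le(1+o(1))k_*$.*

**Proof.** Take $k,w,V$ with the sign $+$. Choose $\theta_1,\dots,\theta_k\in(0,Z]$ with $\int_0^{\theta_i}w=i$.

Cover $[0,Y]$ by consecutive half-open cells with lengths between $\omega$ and $2\omega$. Let the first cell begin at $0$, and let all other endpoints be integers plus $1/2$. Then no cluster is divided. For a cell $I$, let $u_I\in[0,2]$ be the value of $V/\Lambda$ at its left endpoint.

Suppose that $u_I\ge2\delta$, and put $q_I=q(u_I-\delta)$. By (3.5) and (3.8), the number of the $\theta_i$ in $I$ is at least

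$$\big((1+\delta)\psi(u_I-\delta)-o(1)\big)\rho|I|.$$

By (3.3) and (3.4), this exceeds $\sum_{n\in I}\min\{r(n),q_I\}$. We can therefore move some of the $\theta_i$ within $I$ so that they occupy $\min\{r(n),q_I\}$ distinct points of every cluster $n$ in $I$. After doing so in all these cells, put

$$P(z)=\prod_{i=1}^k(1-z/\theta_i),\qquad \Delta(y)=\#\{i:\theta_i\le y\}-\int_0^yw.$$

The points were moved only within cells, and $\Sigma\cap[0,y]$ has at most $Cy$ elements. Hence $|\Delta(y)|\le C\min\{y,\rho\omega\}$, and $\Delta(y)=0$ for $y\ge Z$.

For $z\in[0,Z]$ let $\zeta=z+\mathrm i\omega$. Integration by parts gives

$$\log|P(\zeta)|-V(\zeta)+V(0)=\int\log\left|1-\frac\zeta y\right|d\Delta(y)\le\int_0^\infty\frac{|\Delta(y)|\,|\zeta|}{y\,|y-\zeta|}\,dy.$$

Splitting the last integral at $|\zeta|/2$ and $2|\zeta|$ bounds it by $C\rho\omega\log(2|\zeta|/(\rho\omega))$. Using (3.8), we obtain

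$$\log|P(\zeta)|\le V(z)-V(0)+o(\Lambda)+C\Lambda L^{-1/4}\log(L+z/R). \tag{4.6}$$

The zeros of $P$ are real, so each factor of $|P(z)|$ is at most the corresponding factor of $|P(\zeta)|$.

If $z\ge Y$, then (4.6) gives $|P(z)|\le(z/R)^\Lambda$. By (3.11) and $D/\Lambda\to\infty$, it follows that $|P(z)H(z)|\le\varepsilon z^\gamma$.

Now let $z<Y$ belong to the cluster $n$ in the cell $I$. By (4.6) and Proposition 3.3,

$$\log|P(\zeta)|\le(u_I-1-3\delta+o(1))\Lambda.$$

If $u_I<2\delta$, this gives $|P(z)|\le\varepsilon e^{-\delta\Lambda/2}$. If $u_I\ge2\delta$ and $r(n)\le q_I$, then $P(z)=0$.

In the remaining situation, $\delta\Lambda/W\le q_I<r(n)\le\sqrt{2Y}$. This forces $\Lambda\le W^3$, so $\log n=o(W)$. There are then $q_I$ zeros of $P$ within distance $h^2n^2=e^{-(1-o(1))W}$ of $z$. Their distances from $\zeta$ are at least $\omega\ge1$. Since $Wq_I\ge(u_I-\delta)\Lambda$,

$$\log|P(z)|\le\log|P(\zeta)|-(1-o(1))Wq_I\le-(1+2\delta-o(1))\Lambda.$$

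Thus $|P(z)|\le\varepsilon e^{-\delta\Lambda/2}\le\varepsilon z^\gamma$ on $\Sigma\cap[0,Y)$. The polynomial $PH$ satisfies (2.2) and has degree at most $(1+21\delta)k_*$. As $\delta$ is arbitrary, the theorem follows. ■

**Theorem 4.3.** *Suppose that (i) and (ii) hold, and let $x_0$ be zero or the standard point. Then $N$ satisfies (1.3). Moreover, $N^g\sim N$ and $N^{\max}\sim2N$.*

**Proof.** Combine Proposition 2.2 with Theorems 4.1 and 4.2. By Proposition 3.1, the ratio of the values of $k_*$ in the full and odd cases tends to $2$. ■

## 5. Explicit formulae and comparisons

Formula (1.3) contains three different laws.

**Theorem 5.1.** *Let $m\to\infty$, and let $x_0$ be zero or the standard point.*

*(a) If $\Lambda\sim\beta\log m$ with fixed $\beta>0$, then*

$$N\sim C(\beta)\,\frac{m\sqrt{\log m}}{(\log\log m)^{1/4}},\qquad C(\beta)=\frac2\pi\Big(K\sum_{i\ge0}(\beta-2i)_+\Big)^{1/2}.$$

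*(b) If $\Lambda=\log m\,(\log\log m)^\alpha$ with fixed $0\le\alpha\le\log2$, then*

$$N=m\sqrt\Lambda\,(\log\log m)^{-\chi(\alpha)/2+o(1)},$$

*where, with $\tau=\alpha/\log2$,*

$$\chi(\alpha)=\begin{cases}\frac12-\alpha,&0\le\tau\le\frac12,\\[2pt] 1-\tau+\tau\log\tau,&\frac12\le\tau\le1.\end{cases}$$

*(c) If $\log m\,(\log\log m)^\alpha\le\Lambda\le m^{1/4}$ with fixed $\alpha>\log2$, then*

$$N\sim m\sqrt{\Lambda/(2\pi)}.$$

**Proof.** We have $N\sim(4m/\pi)\sqrt{\rho\Lambda}$, so it remains to estimate $\rho$ in the odd case. Put $\sigma(s)=2^{s-1}-1$. For fixed real $s\in[-1,2]$, (3.1) gives

$$\sum_{n\le\Lambda}r(n)^s\sim c_0(s)\Lambda L^{\sigma(s)}. \tag{5.1}$$

(a) Fix $i$. Taking $s=-1$ shows that only $O(\Lambda L^{-3/4})$ integers $n\le\Lambda$ satisfy $1\le r(n)\le i$. Taking $s=0$, we conclude that the number with $r(n)>i$ is asymptotic to $K\Lambda/(4\sqrt L)$. Interchanging the sums in (1.3) gives the result.

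(b) Here $L\sim\log\log m$. The number $q=q(1)$ has order $L^\alpha$, and $\rho$ has order $\mu(q)$ by (3.3). For $0\le s\le1$, the inequality $\min\{r,q\}\le r^sq^{1-s}$ gives

$$\mu(q)\le CL^{\sigma(s)+\alpha(1-s)}.$$

The minimum of the exponent over these $s$ is $-\chi(\alpha)$.

For the reverse inequality, first let $\frac12\log2<\alpha<\log2$. The minimizing $s$ then satisfies $\sigma'(s)=\alpha$. Fix $\eta>0$. By (5.1) at $s+\vartheta$, the terms with $r(n)>L^{\alpha+\eta}$ contribute at most

$$C\Lambda L^{\sigma(s+\vartheta)-\vartheta(\alpha+\eta)}$$

to the sum of $r(n)^s$. This is $o(\Lambda L^{\sigma(s)})$ for small fixed $\vartheta>0$. The terms with $r(n)<L^{\alpha-\eta}$ are negligible in the same way, using $s-\vartheta$. The remaining terms satisfy

$$\min\{r(n),q\}\ge c\,r(n)^sL^{\alpha(1-s)-2\eta}.$$

Summing gives $\mu(q)\ge L^{-\chi(\alpha)-o(1)}$. The other values of $\alpha$ follow by comparison with exponents approaching $\frac12\log2$ or $\log2$, because $\mu(q)/q$ is nonincreasing and $\mu(q)$ is nondecreasing.

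(c) We have $\Lambda/W\ge cL^\alpha$. Indeed, $L\le2\log\log m$ if $\Lambda\le\log^2m$, and $\Lambda/W\ge\sqrt\Lambda/2$ otherwise. Choose $0<\vartheta\le1$ with $2^\vartheta-1<\alpha\vartheta$. For fixed $u>0$, (5.1) gives

$$\frac1\Lambda\sum_{n\le\Lambda}(r(n)-q(u))_+\le Cq(u)^{-\vartheta}L^{2^\vartheta-1}\to0.$$

Hence $\mu(q(u))\to\pi/32$. By bounded convergence, $\rho\to\pi/32$. ■

**Search directions.** The algorithms compared in [1] are ACGSSV, CG-DESCENT (version 1.4), SCALCG, CONMIN and ADCG. All have $d_k\in\operatorname{span}\{g_0,\dots,g_k\}$, as do limited memory BFGS methods with scalar initial matrices. By Proposition 2.1, the lower bound (1.3) applies to all of them, with any parameters, restarts and line searches. For $\varepsilon=m^{-\beta}$, the Chebyshev estimate exceeds the true count by a factor of order $(\log m)^{1/2}(\log\log m)^{1/4}$.

**Gradient evaluations.** ACGSSV evaluates the gradient at least twice per iteration. On this application, [1] reports 2257 evaluations for 1113 iterations. On a quadratic, any positive trial stepsize in (1.2) gives the same iterate, and $g_{k+1}=g_k+\xi_k(g_z-g_k)$. Thus $N+1$ evaluations suffice, while every gradient span method needs at least $N$. The cost of two evaluations per iteration can therefore be halved, and asymptotically no further saving is possible in this class.

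**Stopping criterion.** The experiments in [1] stop on the maximum norm of the gradient. Consider the criterion $\|g_k\|_\infty\le m^{-\beta}$ with fixed $\beta>2$. By Theorems 4.3 and 5.1(a), the least number of iterations is asymptotic to

$$C(\beta-2)\,\frac{m\sqrt{\log m}}{(\log\log m)^{1/4}}.$$

An $\varepsilon$-accurate point has $\|\nabla f\|_\infty\le C\varepsilon$. So ACGSSV meets the criterion within the same expression with $C(\beta)+o(1)$ in place of $C(\beta-2)$. Its order is therefore optimal, but we do not determine its constant for this criterion.

The tolerance $10^{-6}$ at $m=1000$ corresponds to the borderline value $\beta=2$. Our results are asymptotic and do not certify that particular entry of [1].

## 6. Conclusions

We determined the asymptotic complexity of the unconstrained torsion application for unpreconditioned gradient span methods in exact arithmetic. The result holds from the zero and standard starting points, when $\varepsilon\to0$ and $\log(1/\varepsilon)\le m^{1/4}$. The worst starting point doubles the count.

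In the energy norm, ACGSSV attains the optimal number of iterations for every value of its adaptive parameter. This number is governed by the eigenvalue clusters at the sums of two squares, and by how many points of each cluster must be resolved. Any reduction of it must come from outside the span model, for example from preconditioning. The corresponding questions for the other four applications in [1], and for finite precision arithmetic, are not treated here.
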